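# Kernel Selection for Class Ratio Estimation: Polynomial Time Gets Exactly Halfway from the Bound to the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) estimator of class ratios comes with an error bound, the spread of the data divided by the separation of the classes. Its kernel can be learned by minimizing this bound over conic combinations of base kernels. The bound can far exceed the true error. We ask how much of the difference an efficient learner can recover, and show that the answer is exactly half.

First, we give a convex program without tuning parameters whose solution has error at most the average of the error and the bound of any competing combination. Next, we prove that improving on this average is NP-hard, at every ratio of error to bound, even with one Gaussian base kernel per feature. In particular, the least error cannot be approximated within any constant factor unless P = NP. Finally, we show that the other half can be recovered if the number of classes is fixed, or if the learned kernel may leave the cone.

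## 1. Introduction

This paper asks how well the kernel of a class ratio estimator can be chosen in polynomial time. Such an estimator receives an unlabeled collection, or *bag*, and reports the fraction of it that belongs to each class. The MMD estimator (Zhang et al., 2013; Iyer et al., 2014) returns the mixture of class means that is closest to the mean of the bag in the feature space of a kernel. The kernel is learned once and then used for all bags.

The input to the learning problem is a labeled set $D$ with classes $0,\dots,c$, together with base kernels $k_1,\dots,k_{n_k}$. The output is a kernel $k_w=\sum_j w_jk_j$ with $w\ge0$. Following Iyer et al. (2014), we judge it on bags resampled from $D$ with random class ratios. On large bags of size $T$, its root mean squared error is asymptotically $\mathcal E(w)/\sqrt T$. The analysis of Iyer et al. controls the error through the ratio $\mathcal B(w)$ of data spread to class separation, and $\mathcal E(w)\le\mathcal B(w)$ always holds.

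The baseline is to minimize the bound, which is a convex problem. Iyer et al. (2014) introduced this criterion. Dussap et al. (2023) improved the dependence of the bound on the number of classes and used the separation to choose a bandwidth. The resulting guarantee is $\mathcal E(\widehat w)\le\mathcal B(w)$ for every competitor $w$.

There have been two kinds of attempt to do better. Iyer et al. observed that their bound may be pessimistic and added a max-margin term over resampled bags. It helped in their experiments, but came without a guarantee. Others minimize the variance directly, over an RKHS for two classes (Vaz et al., 2019) or over general moment functions (Tian et al., 2023). These methods do not select a conic combination.

We determine the best guarantee available in polynomial time. Our contributions are as follows.

We give a convex program whose solution $\widehat w$ satisfies, up to the precision of the solver,
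$$\mathcal E(\widehat w)\le\tfrac12\big(\mathcal E(w)+\mathcal B(w)\big)\qquad\text{for every }w.$$
The same bound holds for the selected kernel at every finite bag size, with the simplex constraints in force.

We prove that this guarantee is optimal at every value of $\mathcal E(w)/\mathcal B(w)$, unless P = NP. Thus, when a nearly error-free kernel exists, an efficient learner can cut its bound on the squared error by a factor of four and in general no more. The hard instances use only univariate Gaussian kernels of a common width, which belong to the family used by Iyer et al.

We show that the obstruction needs both a growing number of classes and the restriction to conic combinations.

**Outline:** Section 2 defines the problem and analyzes the convex program. Section 3 proves the matching hardness result. Section 4 gives two ways around it, and Section 5 concludes.

## 2. The Kernel Selection Problem

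Let $D_y$ be the list of the $n_y$ instances of class $y$, with repetitions allowed. Let $\Phi_j$ be a feature map of $k_j$. We take the base kernels to be normalized, as Gaussian kernels are:
$$k_j(x,x)=1\quad\text{for all }j\text{ and }x.\tag{C1}$$
Then $\Phi_w=(\sqrt{w_j}\,\Phi_j)_j$ is a feature map of $k_w$, and the data spread $R=\max_x\|\Phi_w(x)\|$ equals $\sqrt{\|w\|_1}$.

Let $\widehat\Phi_y$ and $\widehat\Phi_U$ be the means of $\Phi_w$ over $D_y$ and over a bag $U$. Put $\widehat A_w=[\widehat\Phi_1-\widehat\Phi_0\ \cdots\ \widehat\Phi_c-\widehat\Phi_0]$ and $\widehat a=\widehat\Phi_U-\widehat\Phi_0$. The MMD estimate is
$$\widehat\theta=\operatorname*{argmin}_{\theta\in\wedge^c}\|\widehat A_w\theta-\widehat a\|^2,\qquad \wedge^c=\Big\{\theta\in\mathbb R^c:\theta\ge0,\ \sum_y\theta_y\le1\Big\}.\tag{1}$$

Let $\Xi_w$ have one column $(\Phi_w(x)-\widehat\Phi_y)/\sqrt{(c+1)n_y}$ for each $(x,y)\in D$. A subscript $j$ refers to the single kernel $k_j$. The matrices
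$$G_w=\widehat A_w^\top\widehat A_w=\sum_jw_jG_j,\qquad N_w=\widehat A_w^\top\Xi_w=\sum_jw_jN_j$$
are linear in $w$ and are determined by the kernel values on $D$. We call $w\ge0$ *admissible* if $G_w\succ0$, which is the rank assumption of Iyer et al. We assume that some $w$ is admissible, or equivalently that
$$G_{\mathbf 1}=\textstyle\sum_jG_j\succ0.\tag{C2}$$

To draw a bag, choose class counts $(T\theta_0^*,\dots,T\theta_c^*)$ uniformly among the nonnegative integer vectors with sum $T$. Then sample that many instances from each $D_y$ with replacement. Write $\theta^*=(\theta_1^*,\dots,\theta_c^*)$. For admissible $w$, define
$$\mathcal E_T(w)=\sqrt{T\,\mathbb E\|\widehat\theta-\theta^*\|^2},\qquad \mathcal E(w)=\|G_w^{-1}N_w\|_F,\qquad \mathcal B(w)=\sqrt{\frac{\|w\|_1}{\operatorname{mineig}(G_w)}}.$$
All three are unchanged by scaling $w$. We also use
$$g_w(x)=G_w^{-1}\widehat A_w^\top\Phi_w(x),$$
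the least squares coefficient of $\Phi_w(x)$ on $\widehat A_w$. By definition, $\mathcal E(w)^2$ is the total variance of $g_w$ within a class, averaged over the classes.

### 2.1. Theoretical Analysis

The function $\mathcal E$ is not convex. We minimize instead
$$F(w)=\tfrac14\operatorname{tr}\big[N_w^\top(G_w-I)^{-1}N_w\big]\qquad\text{over }w\ge0,\ G_w\succ I.\tag{2}$$
The map $(N,H)\mapsto\operatorname{tr}(N^\top H^{-1}N)$ is jointly convex for $H\succ0$, so (2) is a convex program. A Schur complement puts it in semidefinite form.

**Theorem 1.** *Assume (C1) and (C2), and let the kernel values on $D$ be rational. For $0<\epsilon\le1$, solving (2) approximately gives, in time polynomial in the input size and $\log(1/\epsilon)$, an admissible $\widehat w$ such that*
$$\max\{\mathcal E(\widehat w),\ \mathcal E_T(\widehat w)\}\le(1+\epsilon)\,\frac{\mathcal E(w)+\mathcal B(w)}2$$
*for every admissible $w$ and every bag size $T$.*

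The proof rests on three lemmas, which we prove after deducing the theorem. Lemma 1 records the basic properties of $\mathcal E$ and $\mathcal B$. Lemma 2 shows that $F$ dominates the squared error. Lemma 3 shows that a suitable scaling makes $F$ small.

**Lemma 1.** *For admissible $w$:*

1. *$\mathcal E_T(w)\to\mathcal E(w)$ as $T\to\infty$.*
2. *$\|G_w^{-1/2}N_w\|_F^2\le\|w\|_1$, and $\|g_w(x)\|\le\mathcal B(w)$ for all $x$. Moreover, $\mathcal B(w)\ge\max\{\mathcal E(w),1/2\}$.*

**Lemma 2.** *If $G_w\succ I$, then $\mathcal E_T(w)^2\le F(w)$ for every $T$.*

**Lemma 3.** *Let $w$ be admissible, $\lambda=\operatorname{mineig}(G_w)$ and $0<t<1$. Then*
$$4F\Big(\frac{w}{t\lambda}\Big)\le\frac{\mathcal B(w)^2}{t}+\frac{\mathcal E(w)^2}{1-t}.$$

**Proof of Theorem 1.** Put $\delta=\epsilon/2$ and $b_0^2=n_k\operatorname{tr}(G_{\mathbf 1}^{-1})$. Since $\mathcal E(\mathbf 1)\le\mathcal B(\mathbf 1)\le b_0$, it suffices to consider competitors with $\mathcal B(w)\le2b_0$. Fix one, and abbreviate its error and bound to $\mathcal E$ and $\mathcal B$.

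Take $t=(1-\delta)\mathcal B/(\mathcal B+\mathcal E)$, which lies in $[1/4,1-\delta]$, and let $w'=w/(t\lambda)$. Lemma 3 gives
$$F(w')\le\frac{(\mathcal E+\mathcal B)^2}{4(1-\delta)}.$$
Also $\|w'\|_1=\mathcal B^2/t\le16b_0^2$ and $G_{w'}\succeq I/t$. So $w'$ belongs to the convex body
$$\mathcal K=\{u\in[0,16b_0^2]^{n_k}:G_u\succeq(1+\delta)I\}.$$

This body does not depend on the competitor, and it contains the cube $[2b_0^2,16b_0^2]^{n_k}$. Separation from $\mathcal K$, and evaluation of $F$ and its gradient at rational points, take polynomial time. On $\mathcal K$ we have $0\le F\le2^{\mathrm{poly}}/\delta$. The ellipsoid method (Grötschel et al., 1988) therefore finds $\widehat w\in\mathcal K$ with $F(\widehat w)\le\min_{\mathcal K}F+\delta/16$ in the stated time.

As $\mathcal B\ge1/2$, we obtain $F(\widehat w)\le(1+3\delta)(\mathcal E+\mathcal B)^2/4$. Lemmas 2 and 1.1 finish the proof. ∎

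**Proof of Lemma 1.** Put $h=\widehat\theta-\theta^*$ and $v=\widehat A_w^\top(\widehat a-\widehat A_w\theta^*)$. Given $\theta^*$, the vector $v$ is an average of $T$ independent, centered, bounded vectors $\widehat A_w^\top(\Phi_w(x)-\widehat\Phi_y)$. Since $\mathbb E\theta_y^*=1/(c+1)$,
$$T\,\mathbb E[vv^\top]=N_wN_w^\top.\tag{3}$$
The point $\theta^*$ is feasible in (1), so first-order optimality of $\widehat\theta$ gives
$$h^\top G_wh\le h^\top v.\tag{4}$$

In particular, $\|h\|\le\|v\|/\operatorname{mineig}(G_w)$. Moreover, $h=G_w^{-1}v$ whenever $\theta^*+G_w^{-1}v\in\wedge^c$. This event has probability tending to one, because $v\to0$ in probability and $\theta^*$ converges in law to the uniform distribution on $\wedge^c$. Since $T^2\mathbb E\|v\|^4$ is bounded, the complementary event contributes $o(1)$ to both $T\mathbb E\|h\|^2$ and $T\mathbb E\|G_w^{-1}v\|^2$. The first claim now follows from (3).

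The operator $G_w^{-1/2}\widehat A_w^\top$ has norm one, while $\|\Xi_w\|_F^2\le\|w\|_1$ and $\|\Phi_w(x)\|^2=\|w\|_1$. This gives the first two inequalities of the second claim, and also $\mathcal E\le\mathcal B$. Finally, $\operatorname{mineig}(G_w)\le\|\widehat\Phi_1-\widehat\Phi_0\|^2\le4\|w\|_1$. ∎

**Proof of Lemma 2.** By (4) and completion of the square,
$$\|h\|^2\le h^\top v-h^\top(G_w-I)h\le\tfrac14v^\top(G_w-I)^{-1}v.$$
Take expectations and use (3). ∎

**Proof of Lemma 3.** Put $\tau=t\lambda$, so that $4F(w/\tau)=\tau^{-1}\operatorname{tr}[N_w^\top(G_w-\tau I)^{-1}N_w]$. Every eigenvalue $g\ge\lambda$ of $G_w$ satisfies
$$\frac1{\tau(g-\tau)}=\frac1{\tau g}+\frac1{g(g-\tau)}\le\frac1{\tau g}+\frac1{(1-t)g^2}.$$
Hence $4F(w/\tau)\le\|G_w^{-1/2}N_w\|_F^2/\tau+\mathcal E(w)^2/(1-t)$, and Lemma 1.2 applies. ∎

The factor one half has a geometric source. Inequality (4) says that the reflected point $\theta^*+2h$ fits the bag at least as well as the truth. A certificate that all such points lie within distance $2r$ of the truth therefore bounds the error by $r$. The idea of requiring distant points to fit worse than the truth comes from the margin constraints of Iyer et al. Ellipsoids of the form (4) appear in the work of Chamberlain & Leamer (1976) on matrix-weighted averages.

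**Comparison with other bounds.** The bounds of Iyer et al. (2014) and Dussap et al. (2023) see the kernel only through its spread and separation. The guarantee $\mathcal E(\widehat w)\le\mathcal B(w)$ is the best that minimizing $\mathcal B$ can offer, as a two-class example shows. Let $\Phi_1$ take values $\pm1$ with class means $\pm\mu$. Let $\Phi_2$ be constant on each class, with its two values at distance just below $2\mu$. Minimizing $\mathcal B$ selects $k_1$, whose error $\sqrt{1-\mu^2}/(2\mu)$ is nearly the whole bound for small $\mu$. Yet $k_2$ has zero error and almost the same bound.

## 3. The Hardness of Going Further

We now show that no efficient method improves on Theorem 1, whether or not it is based on convex optimization.

**Theorem 2.** *Fix $\rho\in[0,1]$ and $\epsilon>0$. Given a rational $b>0$ and a labeled set with integer features and base kernels $k_j(x,x')=\exp(-(x_j-x_j')^2)$, it is NP-hard to distinguish the following cases.*

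*(a) Some admissible $w$ has $\mathcal B(w)\le(1+\epsilon)b$ and $\mathcal E(w)\le(\rho+\epsilon)b$.*

*(b) Every admissible $w$ has $\mathcal E(w)\ge\big(\frac{1+\rho}2-\epsilon\big)b$.*

*The same holds for the rational kernels $k_j(x,x')=\mathbf 1[x_j=x_j']$.*

To see what this excludes, suppose a polynomial-time algorithm guarantees $\mathcal E(\widehat w)\le\phi(\mathcal E(w),\mathcal B(w))$ for all admissible $w$, where $\phi$ is continuous, nondecreasing and homogeneous of degree one. If $\phi(\rho,1)<(1+\rho)/2$ for some $\rho\in[0,1]$, then evaluating $\mathcal E(\widehat w)$ separates (a) from (b) for small $\epsilon$. So, unless P = NP, the average is pointwise the smallest such $\phi$. Taking $\rho=0$ also excludes every constant-factor approximation of $\inf_w\mathcal E(w)$.

We use the following consequence of the PCP theorem (Feige et al., 1996; Arora & Safra, 1998; Arora et al., 1998). Fix any $\gamma>0$. Given a graph whose vertices are partitioned into nonempty cliques $V_1,\dots,V_m$, it is NP-hard to distinguish:

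- **Yes:** there is an independent set of size $m$.
- **No:** every independent set has size at most $\gamma m$.

Each vertex will become a base kernel, so we number the vertices $1,\dots,n_k$. We take $s=1/\gamma\ge16$ to be a power of four. After adjusting $\epsilon$, we may assume that
$$\rho=\frac{1-a^2}{1+a^2}\quad\text{for a rational }a\in(0,1],$$
since such values are dense in $[0,1]$.

The reduction has two steps. Lemma 4 turns the graph into a weighted least squares problem, and Lemma 5 turns that problem into a labeled set. For matrices $P_1,\dots,P_{n_k}\in\mathbb Q^{\ell\times d}$, write
$$Q_w(\beta)=\sum_jw_j\|P_j\beta-e_1\|^2,\qquad M_w=\sum_jw_jP_j^\top P_j.$$
When $M_w\succ0$, let $\beta_w$ be the minimizer of $Q_w$ and let $q_w=Q_w(\beta_w)$.

**Lemma 4.** *From the graph one can compute in polynomial time matrices $P_j$, with polynomially bounded entries and a common denominator depending only on $a$, such that:*

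1. *In the Yes case, some $w\ge0$ with $\|w\|_1=1$ has $M_w\succeq(1+\gamma)^{-2}I$, $q_w=0$ and $\|\beta_w\|\le\rho+\gamma$.*
2. *In the No case, every $w\ge0$ with $M_w\succ0$ has $(\beta_w)_1\ge\frac{1+\rho}2-2\gamma$.*
3. *For every $w\ge0$ with $M_w\succ0$ and every $\beta$, we have $\beta^\top M_w\beta\ge4q_w\beta_1^2$.*

**Lemma 5.** *From these matrices one can compute in polynomial time a labeled set and a rational $b>0$ with the following properties, for either family of kernels in Theorem 2. A vector $w\ge0$ is admissible exactly when $M_w\succ0$, and in that case:*

1. *$\mathcal B(w)^2\le b^2\|w\|_1\big/\big((1-\gamma^2)\operatorname{mineig}(M_w)\big)$.*
2. *If $q_w=0$, then $\mathcal E(w)\le b\|\beta_w\|+2\sqrt\gamma\,\mathcal B(w)$.*
3. *$\mathcal E(w)\ge b\big((1-\gamma)|(\beta_w)_1|-\gamma\big)$.*

**Proof of Theorem 2.** In the Yes case, the lemmas give a $w$ with $\mathcal B(w)\le(1+2\gamma)b$ and $\mathcal E(w)\le(\rho+3\sqrt\gamma)b$. In the No case, they give $\mathcal E(w)\ge(\frac{1+\rho}2-4\gamma)b$ for every admissible $w$. Choose $\gamma$ small enough. ∎

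### 3.1. From a graph to weighted least squares

The construction is an electrical network whose conductances are set by $w$. The output node is tied to potential $\rho$ by a chain with one link per clique, and the chain conducts well only if the weight is spread over the cliques. Weight on two adjacent vertices opens a second path, from the output to potential $1+\rho$. An independent set of size $m$ completes the chain without opening any such path.

**Proof of Lemma 4.** *Construction.* Put $\sigma=2a/(1+a^2)$, so that $\rho^2+\sigma^2=1$ and $\sigma/a=1+\rho$. Put $K=n_k/\gamma$. Introduce $d=m+n_k$ variables $u_1,\dots,u_m,z_1,\dots,z_{n_k}$, and set $u_0=0$. To a vertex $j\in V_i$ assign the function
$$\big(m(u_i-u_{i-1})-\rho\big)^2+(az_j-\sigma)^2+K^2\sum_{l\sim j}(z_l-u_m)^2,\tag{5}$$
where $\sim$ denotes adjacency.

Let $\beta_1=u_m$. Let the other coordinates of $\beta$ be the other variables divided by $\Lambda=\lceil2d/(a\gamma)\rceil$. Apply to the first two terms of (5) the rational rotation that takes $(\rho,\sigma)$ to $(1,0)$. After padding with zero rows to $\ell=n_k+1$, the function (5) has the form $\|P_j\beta-e_1\|^2$, with entries as claimed.

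*Elimination.* Write $W_i=\sum_{j\in V_i}w_j$ and $\bar w_j=\sum_{l\sim j}w_l$. Then
$$Q_w=\sum_iW_i\big(m(u_i-u_{i-1})-\rho\big)^2+\sum_j\Big[a^2w_j(z_j-1-\rho)^2+K^2\bar w_j(z_j-u_m)^2\Big].$$
Fix $u_m=x$ and minimize over the other variables, using Cauchy–Schwarz for the first sum. The result is $C_0(x-\rho)^2+C_1(x-1-\rho)^2$, where
$$C_0=\frac{m^2}{\sum_i1/W_i},\qquad C_1=\sum_j\Big(\frac1{a^2w_j}+\frac1{K^2\bar w_j}\Big)^{-1},$$
with the conventions $1/0=\infty$ and $1/\infty=0$.

The same calculation without the offsets shows that the minimum of $\beta^\top M_w\beta$ subject to $\beta_1=x$ is $(C_0+C_1)x^2$. So if $M_w\succ0$, then $C_0+C_1>0$ and
$$(\beta_w)_1=\rho+\frac{C_1}{C_0+C_1},\qquad q_w=\frac{C_0C_1}{C_0+C_1}\le\frac{C_0+C_1}4.\tag{6}$$
This proves the third claim.

*Yes case.* Let $S$ be an independent set of size $m$. It meets each clique once. Put $w_j=1/m$ on $S$ and $w_j=0$ elsewhere. Set $u_i=i\rho/m$, with $z_j=1+\rho$ on $S$ and $z_j=\rho$ off $S$. Then (5) vanishes for every $j\in S$, so $Q_w=0$ at this point. All variables lie in $[0,2]$, and the corresponding $\beta$ has norm at most $\rho+2\sqrt d/\Lambda\le\rho+\gamma$.

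To bound the eigenvalue, suppose that
$$\beta^\top M_w\beta=m\sum_i(u_i-u_{i-1})^2+\frac{a^2}m\sum_{j\in S}z_j^2+K^2\sum_{j\notin S}\bar w_j(z_j-u_m)^2\le1.$$
The first sum gives $|u_i|\le1$ for all $i$. The second gives $|z_j|\le\sqrt m/a$ on $S$. Each $j\notin S$ has a neighbor in $S$ within its own clique, so $\bar w_j\ge1/m$ and $|z_j|\le1+\sqrt m/K\le2$. Hence $\|\beta\|\le1+2\sqrt{md}/(a\Lambda)\le1+\gamma$. This proves the first claim.

*No case.* If $C_0=0$, then (6) gives $(\beta_w)_1=1+\rho$. Otherwise, scale $w$ so that $C_0=1$, that is, $\sum_i1/W_i=m^2$.

Call a vertex *heavy* if $w_j\ge\gamma/n_k$. The heavy vertices without a heavy neighbor form an independent set, so they meet at most $\gamma m$ cliques. Let $J$ index the other cliques. By Cauchy–Schwarz,
$$\sum_{i\in J}W_i\ge\frac{|J|^2}{\sum_{i\in J}1/W_i}\ge(1-\gamma)^2.$$
The vertices that are not heavy carry total weight at most $\gamma$. So the heavy vertices with a heavy neighbor carry weight at least $1-3\gamma$.

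Each such vertex has $K^2\bar w_j\ge1/\gamma$, and contributes at least $f(a^2w_j)$ to $C_1$, where $f(p)=p/(1+\gamma p)$. The function $f$ is increasing and subadditive on $[0,\infty)$. Therefore
$$C_1\ge f\big(a^2(1-3\gamma)\big)\ge(1-4\gamma)a^2.$$
Since $a^2/(1+a^2)=(1-\rho)/2$, equation (6) gives
$$(\beta_w)_1\ge\rho+(1-4\gamma)\frac{1-\rho}2\ge\frac{1+\rho}2-2\gamma.\qquad∎$$

### 3.2. From weighted least squares to a labeled set

To preserve the constant, nearly all of the data spread must act as the target $e_1$ of the least squares problem. We arrange this with $s$ common instances that make up most of every class. A small fraction of special instances encodes the matrices $P_j$ in the class means.

**Proof of Lemma 5.** *Construction.* Every feature takes values in $\{s,2s,\dots,s^2\ell\}$. We index these $s\ell$ values by $\{1,\dots,s\}\times\{1,\dots,\ell\}$. Let $\Gamma$ be their kernel matrix. For the indicator kernel, $\Gamma=I$. For the Gaussian kernel, the off-diagonal entries in each row sum to at most $2/(e^{s^2}-1)\le\gamma^2$. In both cases,
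$$(1-\gamma^2)I\preceq\Gamma\preceq(1+\gamma^2)I.\tag{7}$$

Let $H\in\{\pm1\}^{s\times(s-1)}$ consist of the nonconstant columns of the Sylvester–Hadamard matrix. The columns of $O=H/\sqrt s$ form an orthonormal basis of $\mathbf 1^\perp$. Let $p$ be the common denominator of the $P_j$. Then $\Delta_j=p\,H\otimes P_j$ is an integer matrix with zero column sums. Let $\mu\ge1$ be the largest absolute entry of these matrices.

There are $c+1$ classes, where $c=(s-1)d$ is the number of columns of $\Delta_j$. Each class contains two kinds of instance.

- It has $\mu s\ell$ *special* instances. In class $0$, each feature takes each value on exactly $\mu$ of them. In class $y\ge1$, feature $j$ takes the value with index $i$ on exactly $\mu+(\Delta_j)_{iy}$ of them. These counts are nonnegative and have the right sum, so the features can be filled in separately.
- It has $(s-1)\mu\ell$ copies of each *common* instance $x^1,\dots,x^s$. All features of $x^r$ equal the value with index $(r,1)$.

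Each class has $n=\mu s^2\ell$ instances, of which a fraction $\gamma$ are special. The labeled set thus has polynomial size.

Put $b=n/(p\sqrt s)$. Subtracting the normalized histogram of feature $j$ in class $0$ from those in the other classes gives the columns of $\Delta_j/n=(O\otimes P_j)/b$. Hence
$$G_w=b^{-2}\sum_jw_j(O\otimes P_j)^\top\Gamma\,(O\otimes P_j).$$
By (7), $G_w$ lies between $(1-\gamma^2)b^{-2}I\otimes M_w$ and $(1+\gamma^2)b^{-2}I\otimes M_w$. This proves the statement on admissibility and the first claim.

*Reduction to the common instances.* Put $\bar g=\frac1s\sum_rg_w(x^r)$ and $\vartheta_r=(g_w(x^r)-\bar g)/b$. The variance of $g_w$ in any class is at least $1-\gamma$ times its variance over the common instances. It is at most the mean of $\|g_w-\bar g\|^2$ over the class. Lemma 1.2 gives $\|g_w-\bar g\|\le2\mathcal B(w)$, so
$$(1-\gamma)\,b^2\min_r\|\vartheta_r\|^2\le\mathcal E(w)^2\le b^2\max_r\|\vartheta_r\|^2+4\gamma\,\mathcal B(w)^2.\tag{8}$$

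*The common instances.* Let $f_r=e_r-\mathbf 1/s\in\mathbb R^s$, so that $\|f_r\|^2=1-\gamma$ and $OO^\top f_r=f_r$. Least squares coefficients are linear in the target. Therefore $\vartheta_r$ minimizes
$$J_\Gamma(\vartheta)=\sum_jw_j\big\|(O\otimes P_j)\vartheta-f_r\otimes e_1\big\|_\Gamma^2,\qquad\text{where }\|x\|_\Gamma^2=x^\top\Gamma x.$$
The normal equations show that $J_I$ is minimized by $\vartheta_r^0=(O^\top f_r)\otimes\beta_w$, with value $(1-\gamma)q_w$. By (7),
$$J_I(\vartheta_r)\le\frac{J_\Gamma(\vartheta_r)}{1-\gamma^2}\le\frac{J_\Gamma(\vartheta_r^0)}{1-\gamma^2}\le\frac{1+\gamma^2}{1-\gamma^2}J_I(\vartheta_r^0).$$
So the difference $\zeta=\vartheta_r-\vartheta_r^0$ satisfies
$$\zeta^\top(I\otimes M_w)\zeta=J_I(\vartheta_r)-J_I(\vartheta_r^0)\le4\gamma^2q_w.\tag{9}$$

If $q_w=0$, then $\zeta=0$ and $\|\vartheta_r\|=\sqrt{1-\gamma}\,\|\beta_w\|$. Both remaining claims then follow from (8).

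If $q_w>0$, consider the first coordinate of each of the $s-1$ blocks of length $d$. By (9) and Lemma 4.3, these coordinates of $\zeta$ have joint norm at most $\gamma$. Those of $\vartheta_r^0$ have joint norm $\sqrt{1-\gamma}\,|(\beta_w)_1|$. Thus $\|\vartheta_r\|\ge\sqrt{1-\gamma}\,|(\beta_w)_1|-\gamma$, and (8) gives the third claim. ∎

**Finite bags.** The lower bound in case (b) already applies to bags of polynomial size. Fix an admissible $w$, put $e=\min\{\mathcal E(w),b\}$, and let $Z=(e/\mathcal E(w))\,G_w^{-1}v$. Let $\eta$ be the distance from $\theta^*$ to the boundary of $\wedge^c$. Either $h=G_w^{-1}v$ or $\widehat\theta$ lies on the boundary, so $\|h\|\ge\min\{\|Z\|,\eta\}$.

The classes have equal sizes. Given $\theta^*$, the vector $Z$ is therefore an average of $T$ independent centered vectors of squared norm at most $|D|e^2$. Hence $T\mathbb E\|Z\|^2=e^2$ and $T^2\mathbb E\|Z\|^4\le3|D|^2e^4$, and Cauchy–Schwarz gives
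$$\mathcal E_T(w)^2\ge e^2\Big(1-|D|\sqrt{3\Pr(\|Z\|>\eta)}\Big).$$
Each class count takes any given value with probability at most $c/T$, so $\Pr(\eta<T^{-1/4})\le4c^3T^{-1/4}$. Also $\Pr(\|Z\|>T^{-1/4})\le b^2T^{-1/2}$. Neither estimate depends on $w$. So (b) holds for $\mathcal E_T$, with $2\epsilon$ in place of $\epsilon$, once $T$ exceeds a polynomial in the input size.

**Related work on learning weights.** Learning a conic combination of kernels is convex for support vector machines (Lanckriet et al., 2004). For two-sample testing, Gretton et al. (2012) optimize the ratio of the MMD statistic to its standard deviation by a quadratic program. Weighting to reduce a sandwich covariance, such as $G_w^{-1}N_wN_w^\top G_w^{-1}$, also arises for composite likelihoods (Lindsay et al., 2011), where Huang & Ferrari (2021) minimize a convex criterion based on score distance.

Gilstein & Leamer (1983) describe the set of all weighted least squares estimates. Moitra & Rohatgi (2023) give algorithms and a conditional lower bound for a different reweighting problem, that of removing the least weight that makes a regression coefficient vanish. We know of no earlier approximation threshold for kernel selection in class ratio estimation.

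## 4. Recovering the Other Half

**Few classes.** With two classes, $G_w$ is a scalar. Minimizing $\|N_w\|_F^2$ subject to $G_w=1$ then solves the problem exactly, as in Gretton et al. (2012). For any fixed number of classes, one can come arbitrarily close with a sparse combination. The proof uses leverage score sampling (Drineas et al., 2006).

**Theorem 3.** *Let $\epsilon>0$ and $t=\lceil12\max\{c^2,c/\epsilon^2\}\rceil$. For every admissible $w$ there is an admissible $w'$ with at most $t$ nonzero entries and $\mathcal E(w')\le\mathcal E(w)+\epsilon\mathcal B(w)$. For fixed $c$ and $\epsilon$ and rational kernel values, one can find in polynomial time a $\widehat w$ with $\mathcal E(\widehat w)\le\mathcal E(w)+2\epsilon\mathcal B(w)$ for every admissible $w$.*

**Proof.** Normalize $\|w\|_1=1$, and write $G=G_w$, $Z=G^{-1}N_w$ and $r_j=\Xi_j-\widehat A_jZ$. The $r_j$ are least squares residuals, so $\sum_jw_j\widehat A_j^\top r_j=0$ and $\sum_jw_j\|r_j\|_F^2\le1$.

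Draw $t$ independent indices with probabilities $p_j=w_j\operatorname{tr}(G^{-1}G_j)/c$. Each draw of $j$ adds $w_j/(tp_j)$ to $w_j'$. Put
$$X=G^{-1/2}G_{w'}G^{-1/2},\qquad Y=G^{-1/2}\sum_jw_j'\widehat A_j^\top r_j.$$
The matrix $X$ is an average of $t$ independent positive semidefinite matrices with mean $I$ and trace $c$. Hence $\mathbb E\|X-I\|_F^2\le c^2/t$. The matrix $Y$ is an average of independent centered terms, so
$$\mathbb E\|Y\|_F^2\le\frac1t\sum_{j:p_j>0}\frac{w_j^2}{p_j}\operatorname{tr}(G^{-1}G_j)\|r_j\|_F^2\le\frac ct.$$
By Markov's inequality, some outcome has $X\succeq I/2$ and $\|Y\|_F\le\epsilon/2$. For this outcome, $G_{w'}^{-1}N_{w'}-Z=G^{-1/2}X^{-1}Y$ has Frobenius norm at most $\epsilon\mathcal B(w)$.

For the algorithm, enumerate the admissible supports of size at most $t$. On each, $\mathcal E^2$ is a rational function of at most $t$ positive variables, with positive denominator. For a fixed number of variables, one can decide in polynomial time whether a system of strict polynomial inequalities is solvable, and find a rational solution if it is (Basu et al., 1996). Bisection therefore minimizes $\mathcal E^2$ to within $\epsilon^2/4$. This suffices because $\mathcal B(w)\ge1/2$. ∎

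**Leaving the cone.** Suppose now that the learner may apply a linear map to the combined features. For a target bound $b$, consider the following convex program in matrices $L_j\in\mathbb R^{c\times c}$ and a probability vector $u$:
$$\min\Big\|\sum_jL_jN_j\Big\|_F\quad\text{s.t.}\quad\sum_jL_jG_j=I,\qquad\sum_j\frac{L_jG_jL_j^\top}{u_j}\preceq b^2I.\tag{10}$$
When $u_j=0$, we require $L_jG_j=0$ and omit that term. Without its last constraint, (10) is the classical optimal weighting of moment conditions (Hansen, 1982). The last constraint preserves the bound.

**Proposition 4.** *For a feasible point of (10), let $g(x)=\sum_jL_j\widehat A_j^\top\Phi_j(x)$. The kernel $g(x)^\top g(x')$ has ratio of spread to separation at most $b$, and its large-bag error equals the objective. The optimal value is at most $\mathcal E(w)$ for every admissible $w$ with $\mathcal B(w)\le b$.*

**Proof.** The matrix of class mean differences of $g$ is $\sum_jL_jG_j=I$. So its separation is one and its error is $\|\sum_jL_jN_j\|_F$. Also, $g(x)$ is the image of the unit vector $\Phi_u(x)$ under the operator with blocks $L_j\widehat A_j^\top/\sqrt{u_j}$. The last constraint says that this operator has norm at most $b$. Finally, if $\|w\|_1=1$ and $\mathcal B(w)\le b$, then $u=w$ and $L_j=w_jG_w^{-1}$ are feasible, with objective $\mathcal E(w)$. ∎

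## 5. Conclusion

We asked how much of the gap between the MMD error bound and the true error can be recovered by selecting a conic combination of kernels. One convex program recovers half of it, and recovering more is NP-hard at every ratio of error to bound. The barrier disappears for a fixed number of classes, and also when a linear map is learned together with the weights.

Our results concern the worst case of the training criterion, the Euclidean error on bags resampled from the labeled set. We have not tested program (2) on data. It remains open to find the corresponding thresholds for the $L_1$ and $L_\infty$ errors.
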